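\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\W}{\mathbf{W}_1}
\newcommand{\cinf}{\|c\|_{\infty}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{A Short Convergence Proof\\ for the Reflected Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridges on bounded domains can be trained by iterative proportional fitting, and in practice every step fits a slightly wrong marginal. \citet{Deng24} proved that the couplings still converge linearly, up to an error of order $\epsilon^{1/2}$, where $\epsilon$ is the error in the scores of the marginals. We give a short, self-contained proof of their theorem. The density of an iterate with respect to the optimal coupling is a product of two factors. Each factor is the reciprocal of an average of the preceding one, up to the marginal error, and averaging contracts the quantity $1-\inf/\sup$. The argument uses no centering, dual objective or Birkhoff--Hopf theorem. It also improves the contraction factor, holds in total variation, and lowers the error to the optimal order $\epsilon$.
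\end{abstract}

\section{Introduction}

Generative models often have to respect constraints, such as the range of a pixel. The reflected Schr\"odinger bridge (SB) does so by transporting one distribution to another along a diffusion that is reflected at the boundary of a domain \citep{Caluya21,Deng24}. Its training follows iterative proportional fitting (IPF), which corrects the two marginals in turn. Since the corrections are learned, the marginals actually fitted are inexact and change from step to step.

The main convergence theorem of \citet[Theorem 2]{Deng24} shows that these errors do not accumulate. For a cost $c$ and a small score error $\epsilon$, the couplings $\pi_n$ of approximate IPF (aIPF) and the optimal coupling $\pi_\star$ satisfy
\begin{equation}\label{eq:source}
\W(\pi_n,\pi_\star)\le O\Big(e^{9\cinf}\big(1-e^{-24\cinf}\big)^{n/2}+e^{21\cinf}\epsilon^{1/2}\Big).
\end{equation}
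Their proof centers the potentials, bounds them uniformly, and derives a perturbed ascent inequality from the strong concavity of the dual. The resulting estimate is then carried from the dual to the potentials, and from the potentials to the couplings.

We replace these steps with one scalar recursion, $s_{n+1}\le(1-e^{-4\cinf})s_n+O(\epsilon)$. The number $s_n$ lies in $[0,1]$ by definition, so nothing has to be bounded in advance, and $s_n+s_{n+1}$ directly bounds the total variation between $\pi_n$ and $\pi_\star$. This gives
\[
\W(\pi_n,\pi_\star)\le O\Big(\big(1-e^{-4\cinf}\big)^{n}+e^{4\cinf}\epsilon\Big)
\]
for every $\epsilon\ge0$, with explicit constants that depend only on the domain. The proof consists of Lemmas \ref{lem:contraction} and \ref{lem:recursion} and the paragraph after Theorem \ref{thm:main}. We also recover the companion results on the dual, the potentials and the dynamic couplings. The derivation of the reflected forward-backward SDEs in \citet{Deng24} is independent of the convergence analysis, and we do not revisit it.

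\section{Related Works}

\paragraph{Exact IPF} Following the largest and smallest scaling factors is an idea as old as \citet{Sinkhorn64}. The standard proof of linear convergence \citep{Franklin89,Chen16} invokes the theorem of \citet{Birkhoff57} on Hilbert's projective metric. \citet{Vialard19} proves a contraction directly, by differentiating the update along a segment of potentials and comparing the resulting tilted measures. \citet{Carlier22} uses coordinate ascent on the dual. \citet{Akyildiz25} apply Dobrushin coefficients to the time-varying kernels that propagate the marginals; see \citet{DelMoral26} for a survey.

\paragraph{Approximate IPF} \citet{Deligiannidis24} use Birkhoff's theorem to compare two runs of IPF with different fixed marginals. They assume a Lipschitz cost and measure the perturbation in the weaker distance $\W$. Errors that change at every step are discussed by \citet{Vargas21} and analyzed by \citet{Chen23}. \citet{Deng24} obtain \eqref{eq:source} by extending Carlier's method to this setting.

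\paragraph{Contraction of Positive Kernels} The quantity we track is $1-e^{-H}$, where $H$ is a Hilbert distance. Other bounded transforms of $H$ are used by \citet{Hennion97} and \citet{Cohen23}. The closest result to Lemma \ref{lem:contraction} is Theorem 2.6 of the latter, which contracts $\tanh(H/4)$ and is proved through fractional linear maps and an optimization. That theorem, or Birkhoff's, could be inserted in our recursion and would give the better factor $\tanh\cinf$. We settle for $1-e^{-4\cinf}$, the factor known from the weak form of Birkhoff's theorem \citep{Viana97}. For this factor and this transform, the contraction needs only a subtraction and a division. The subtraction is the classical step from a Harnack inequality to decay of oscillation \citep{Moser61}. Our contribution is the observation that this step suffices for the whole perturbed theorem.

\section{Preliminaries}

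Let $\mu_\star,\nu_\star$ be probability measures on $\Omega\subset\mathbb R^d$. We write $c$ for the cost denoted $c_\varepsilon$ in \citet{Deng24}, which already includes the entropic regularizer. The static SB $\pi_\star$ minimizes $\int c\,\dd\pi+\KL(\pi\|\mu_\star\otimes\nu_\star)$ over the couplings $\pi$ of $\mu_\star$ and $\nu_\star$. At iteration $k$, aIPF uses probability measures $\mu_{\star,k},\nu_{\star,k}$ in place of these marginals.

\begin{assump}[Bounded cost]\label{ass:cost}
The cost is measurable and $\cinf=\sup_{\Omega^2}|c|<\infty$.
\end{assump}

Without this assumption \eqref{eq:source} is vacuous. We need no other property of the reference diffusion.

\begin{assump}[Regular domain]\label{ass:domain}
The set $\Omega$ is a bounded domain (open and connected) whose boundary is smooth, or merely Lipschitz.
\end{assump}

Let $D=\sup_{\bx\in\Omega}\|\bx\|_2$. Let $L$ be the diameter of $\Omega$ when distances are measured along polygonal paths in $\Omega$. It is at most $2D$ for convex $\Omega$, and it is always finite (Appendix \ref{app:aux}).

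\begin{assump}[Score error]\label{ass:score}
All the measures $\mu_\star,\nu_\star,\mu_{\star,k},\nu_{\star,k}$ have positive differentiable densities. The ratios $a_k=\dd\mu_{\star,k}/\dd\mu_\star$ and $b_k=\dd\nu_{\star,k}/\dd\nu_\star$ satisfy
\[
\|\nabla\log a_k(\bx)\|_2,\ \|\nabla\log b_k(\bx)\|_2\le\epsilon(1+\|\bx\|_2)\qquad(\bx\in\Omega,\ k\ge0).
\]
\end{assump}

This is Assumption 4 of \citet{Deng24}. Like them, we start from the classical form of the optimizer,
\[
\dd\pi_\star=e^{\varphi_\star\oplus\psi_\star-c}\,\dd(\mu_\star\otimes\nu_\star),\qquad(\varphi\oplus\psi)(\bx,\by):=\varphi(\bx)+\psi(\by),
\]
where the potentials are bounded and solve the Schr\"odinger equations
\begin{equation}\label{eq:schrodinger}
e^{-\psi_\star(\by)}=\int_\Omega e^{\varphi_\star(\bx)-c(\bx,\by)}\mu_\star(\dd\bx),\qquad
e^{-\varphi_\star(\bx)}=\int_\Omega e^{\psi_\star(\by)-c(\bx,\by)}\nu_\star(\dd\by).
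\end{equation}
For completeness, Appendix \ref{app:aux} proves this too.

Start from any $\varphi_0:\Omega\to\mathbb R$ with $e^{\varphi_0}\in L^1(\mu_{\star,0})$, for instance $\varphi_0=0$. The aIPF iterates are given by
\begin{equation}\label{eq:aipf}
e^{-\psi_k(\by)}=\int_\Omega e^{\varphi_k(\bx)-c(\bx,\by)}\mu_{\star,k}(\dd\bx),\qquad
e^{-\varphi_{k+1}(\bx)}=\int_\Omega e^{\psi_k(\by)-c(\bx,\by)}\nu_{\star,k}(\dd\by).
\end{equation}
These integrals are finite and positive because $c$ is bounded. The associated couplings are
\begin{equation}\label{eq:couplings}
\dd\pi_{2k}=e^{\varphi_k\oplus\psi_k-c}\,\dd(\mu_{\star,k}\otimes\nu_{\star,k}),\qquad
\dd\pi_{2k+1}=e^{\varphi_{k+1}\oplus\psi_k-c}\,\dd(\mu_{\star,k+1}\otimes\nu_{\star,k}).
\end{equation}
By \eqref{eq:aipf}, $\pi_{2k}$ has second marginal $\nu_{\star,k}$ and $\pi_{2k+1}$ has first marginal $\mu_{\star,k+1}$. In particular, every $\pi_n$ is a probability measure. Our bounds are expressed through
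\[
\theta=e^{-4\cinf},\qquad \delta=(1+D)L\,\epsilon,\qquad \eta_n=(1-\theta)^n+\delta/\theta .
\]

\section{Approximate IPF as repeated averaging}

\subsection{Contraction of the spread}

Define the \emph{spread} of a function $w$ with values in $(0,\infty)$ by
\[
s(w)=1-\frac{\inf w}{\sup w}\in[0,1],
\]
with $s(w)=1$ when $w$ is unbounded. It satisfies
\begin{equation}\label{eq:rules}
s(1/w)=s(w),\qquad s(ww')\le s(w)+s(w'),
\end{equation}
the latter because $1-s(ww')\ge(1-s(w))(1-s(w'))$.

\begin{lemma}[Contraction]\label{lem:contraction}
Given Assumption \ref{ass:cost} and a finite nonzero measure $\alpha$ on $\Omega$, define the average
\[
Pw(\by)=\frac{\int_\Omega w(\bx)\,e^{-c(\bx,\by)}\alpha(\dd\bx)}{\int_\Omega e^{-c(\bx,\by)}\alpha(\dd\bx)}.
\]
Then $s(Pw)\le(1-\theta)s(w)$ for every positive $\alpha$-integrable $w$. By symmetry, the same holds for the average $P'$ that integrates over the second argument of $c$.
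\end{lemma}

\begin{proof}
Let $h\ge0$ be integrable. Replacing $\by$ by $\by'$ changes the numerator and the denominator of $Ph$ by a factor of at most $e^{2\cinf}$ each, so $Ph(\by)\ge\theta Ph(\by')$. For $h=w-\inf w$, this reads
\[
Pw(\by)\ge\theta\,Pw(\by')+(1-\theta)\inf w .
\]
Dividing by $Pw(\by')\le\sup w$ gives $Pw(\by)/Pw(\by')\ge1-(1-\theta)s(w)$.
\end{proof}

\subsection{Connections to the aIPF algorithm}

We measure the error of each half-step by the positive functions
\[
w_{2k}=a_k\,e^{\varphi_k-\varphi_\star},\qquad w_{2k+1}=b_k\,e^{\psi_k-\psi_\star}.
\]
By \eqref{eq:couplings}, consecutive ones multiply to the density of the current coupling:
\begin{equation}\label{eq:product}
\frac{\dd\pi_{2k}}{\dd\pi_\star}(\bx,\by)=w_{2k}(\bx)\,w_{2k+1}(\by),\qquad
\frac{\dd\pi_{2k+1}}{\dd\pi_\star}(\bx,\by)=w_{2k+2}(\bx)\,w_{2k+1}(\by).
\end{equation}

\begin{lemma}[Decay of the spread]\label{lem:recursion}
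Given Assumptions \ref{ass:cost}--\ref{ass:score}, we have $s(w_n)\le\eta_n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Write $\osc f=\sup f-\inf f$. Assumption \ref{ass:score} and the mean value theorem along polygonal paths give
\begin{equation}\label{eq:osc}
\osc\log a_k\le\delta,\qquad\osc\log b_k\le\delta,
\end{equation}
so $s(a_k),s(b_k)\le1-e^{-\delta}\le\delta$. Take $P$ with $\alpha=e^{\varphi_\star}\mu_\star$ and $P'$ with $\alpha=e^{\psi_\star}\nu_\star$. Dividing \eqref{eq:aipf} by \eqref{eq:schrodinger} yields
\begin{equation}\label{eq:average}
e^{\psi_\star-\psi_k}=Pw_{2k},\qquad e^{\varphi_\star-\varphi_{k+1}}=P'w_{2k+1}.
\end{equation}
That is, $w_{2k+1}=b_k/Pw_{2k}$ and $w_{2k+2}=a_{k+1}/P'w_{2k+1}$. By \eqref{eq:rules} and Lemma \ref{lem:contraction},
\[
s(w_{n+1})\le(1-\theta)\,s(w_n)+\delta .
\]
Since $s(w_0)\le1$, the claim follows by induction.
\end{proof}

\section{Convergence analysis via the spread}

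\subsection{Convergence of the static couplings}

\begin{theorem}[Static Couplings]\label{thm:main}
Given Assumptions \ref{ass:cost}--\ref{ass:score} with any $\epsilon\ge0$, for all $n\ge0$ we have
\[
\|\pi_n-\pi_\star\|_{\mathrm{TV}}:=\sup_A|\pi_n(A)-\pi_\star(A)|\le2\eta_n .
\]
Consequently, for the distance $\|\bx-\bx'\|_2+\|\by-\by'\|_2$ on $\Omega^2$,
\[
\W(\pi_n,\pi_\star)\le8D\big(1-e^{-4\cinf}\big)^n+8D(1+D)L\,e^{4\cinf}\epsilon .
\]
\end{theorem}

\begin{proof}
Let $h=\dd\pi_n/\dd\pi_\star$. By \eqref{eq:product}, \eqref{eq:rules} and Lemma \ref{lem:recursion}, $s(h)\le s(w_n)+s(w_{n+1})\le2\eta_n$. Thus $h(\bz)\ge(1-2\eta_n)h(\bz')$ for all $\bz,\bz'\in\Omega^2$. Integrating in $\bz'$ against $\pi_\star$ gives $h\ge1-2\eta_n$. Hence $\pi_\star(A)-\pi_n(A)\le2\eta_n$ for every measurable $A$, and taking complements gives the first claim. A $1$-Lipschitz function $F$ on $\Omega^2$ has $\osc F\le4D$, so $\int F\,\dd(\pi_n-\pi_\star)\le4D\cdot2\eta_n$. This is the second claim.
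\end{proof}

Theorem \ref{thm:main} implies \eqref{eq:source} term by term, since $(1-e^{-4\cinf})^n\le(1-e^{-24\cinf})^{n/2}$ and $\epsilon\le\epsilon^{1/2}$ for $\epsilon\le1$.

The order $\epsilon$ cannot be improved. Take $\mu_{\star,k}=\mu_\star$ and $\dd\nu_{\star,k}\propto e^{\epsilon y_1}\dd\nu_\star$, where $y_1$ is the first coordinate of $\by$. Assumption \ref{ass:score} holds, and the test function $F=y_1$ gives $\W(\pi_{2k},\pi_\star)\ge\epsilon\operatorname{Var}_{\nu_\star}(y_1)+O(\epsilon^2)$ for every $k$.

\subsection{Convergence of the dual, potentials, and dynamic couplings}

The dual and the potentials were not intermediate steps above, but their convergence also follows from Lemma \ref{lem:recursion}. The dual objective is
\[
G(\varphi,\psi)=\mu_\star(\varphi)+\nu_\star(\psi)-\iint_{\Omega^2}e^{\varphi\oplus\psi-c}\,\dd(\mu_\star\otimes\nu_\star)+1 .
\]
To fix the free additive constant in a pair $(\varphi,\psi)$, put $\bar\varphi=\varphi-\mu_\star(\varphi)$ and $\bar\psi=\psi+\mu_\star(\varphi)$. When $\varphi_0=0$, the pairs $(\bar\varphi_k,\bar\psi_k)$ are the centered iterates of \citet{Deng24}.

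\begin{lemma}[Dual and Potentials]\label{lem:dual}
Given Assumptions \ref{ass:cost}--\ref{ass:score}, $\varphi_0=0$ and $\delta\le1$, for all $k\ge0$ we have
\begin{align*}
\|\bar\varphi_k-\bar\varphi_\star\|_\infty+\|\bar\psi_k-\bar\psi_\star\|_\infty&\le8\cinf\eta_k+\delta,\\
G(\bar\varphi_\star,\bar\psi_\star)-G(\bar\varphi_k,\bar\psi_k)&\le8\cinf\eta_k+3\delta .
\end{align*}
\end{lemma}

This recovers Lemma 2 of \citet{Deng24}, with the uniform norm in place of $L^2$. In the dual bound, the prefactor $8\cinf$ of the geometric term replaces the initial dual gap, which is absorbed in their implied constant.

For the dynamic problem, let $\mathbb Q^{\bx,\by}$ be the bridges of the reference diffusion, and let $\mathbb P_n^{\bx,\by}$ be the learned bridges. Both are probability kernels from $\Omega^2$ to $C([0,T],\overline\Omega)$, equipped with the uniform distance. The dynamic SB is $\mathbb P_\star=\int\mathbb Q^{\bx,\by}\,\dd\pi_\star$, and its approximation is $\mathbb P_n=\int\mathbb P_n^{\bx,\by}\,\dd\pi_n$.

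\begin{proposition}[Dynamic Couplings]\label{prop:dynamic}
Given Assumptions \ref{ass:cost}--\ref{ass:score}, for all $n\ge0$ we have
\[
\W(\mathbb P_n,\mathbb P_\star)\le4D\eta_n+\iint_{\Omega^2}\W\big(\mathbb P_n^{\bx,\by},\mathbb Q^{\bx,\by}\big)\,\pi_\star(\dd\bx,\dd\by).
\]
\end{proposition}

This gives Proposition 2 of \citet{Deng24}, where we read the distance between two families of bridges as an average over $\pi_\star$. Both results are proved in the appendix.

\section{Conclusion}

Relative to the optimal coupling, a step of aIPF takes an average, takes a reciprocal, and multiplies by the marginal error. The first operation contracts the spread, the second preserves it, and the third adds at most $\delta$. These three facts prove approximately linear convergence, with an error linear in the score perturbation. As in \citet{Deng24}, the constants are exponential in $\cinf$, and relating $\epsilon$ to the training loss of the networks remains a separate question.

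\appendix

\paragraph{Notations} We write $\mu(f)=\int f\,\dd\mu$ and $\osc f=\sup f-\inf f$. The distance $\W(\pi,\pi')$ is the supremum of $\pi(F)-\pi'(F)$ over $1$-Lipschitz functions $F$. The constants are $\theta=e^{-4\cinf}$, $\delta=(1+D)L\epsilon$ and $\eta_n=(1-\theta)^n+\delta/\theta$.

\section{Proofs of the companion results}

\subsection{Convergence of Dual and Potentials}

\textbf{Proof of Lemma \ref{lem:dual}}

\medskip\noindent\textbf{Part I: The Potentials.}
We first show that $\osc(\varphi_k-\varphi_\star)\le4\cinf\eta_k$. For $k=0$, this holds because \eqref{eq:schrodinger} gives $\osc\varphi_\star\le2\cinf$. For $k\ge1$, put $t=s(w_{2k-1})$, so that $t\le\min(1,\eta_k)$. By \eqref{eq:average}, Lemma \ref{lem:contraction} and the convexity of $t\mapsto\theta^t$,
\[
e^{-\osc(\varphi_k-\varphi_\star)}=1-s(P'w_{2k-1})\ge1-(1-\theta)t\ge\theta^t\ge e^{-4\cinf\eta_k}.
\]
Since $\bar\varphi_k-\bar\varphi_\star$ has mean zero under $\mu_\star$, it follows that $\|\bar\varphi_k-\bar\varphi_\star\|_\infty\le4\cinf\eta_k$.

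Next, \eqref{eq:osc} and $\mu_\star(a_k)=1$ imply $|\log a_k|\le\delta$. By \eqref{eq:average}, $e^{\bar\psi_\star-\bar\psi_k}=P(a_ke^{\bar\varphi_k-\bar\varphi_\star})$. As $P$ is an average, $\|\bar\psi_k-\bar\psi_\star\|_\infty\le4\cinf\eta_k+\delta$.

\medskip\noindent\textbf{Part II: The Dual.}
By Part I, the linear terms of $G$ at the two pairs differ by at most $8\cinf\eta_k+\delta$. The double integral equals $1$ at the optimal pair. At the $k$-th pair, $\mu_\star\le e^\delta\mu_{\star,k}$ and \eqref{eq:aipf} bound it by
\[
e^\delta\iint_{\Omega^2}e^{\varphi_k\oplus\psi_k-c}\,\dd(\mu_{\star,k}\otimes\nu_\star)=e^\delta\le1+2\delta .
\]
Adding the two contributions proves the claim. \qed

\subsection{Convergence of the Dynamic Couplings}

\textbf{Proof of Proposition \ref{prop:dynamic}}

\medskip\noindent
For a $1$-Lipschitz function $F$ on path space,
\[
\mathbb P_n(F)-\mathbb P_\star(F)=\iint\mathbb P_n^{\bx,\by}(F)\,\dd(\pi_n-\pi_\star)+\iint\big(\mathbb P_n^{\bx,\by}(F)-\mathbb Q^{\bx,\by}(F)\big)\,\dd\pi_\star .
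\]
The first integrand has oscillation at most $\osc F\le2D$, so Theorem \ref{thm:main} bounds the first term by $4D\eta_n$. The second integrand is at most $\W(\mathbb P_n^{\bx,\by},\mathbb Q^{\bx,\by})$. \qed

\section{Auxiliary Results}\label{app:aux}

The following two facts are standard. We prove them so that nothing above rests on a citation.

\paragraph{The Schr\"odinger equations have a bounded solution, which gives the unique optimizer}
We use the usual fixed-point argument \citep[cf.][]{Chen16}, with Lemma \ref{lem:contraction} in place of Birkhoff's theorem. On bounded measurable functions, define
\[
S\varphi(\by)=-\log\int_\Omega e^{\varphi(\bx)-c(\bx,\by)}\mu_\star(\dd\bx),\qquad
S'\psi(\bx)=-\log\int_\Omega e^{\psi(\by)-c(\bx,\by)}\nu_\star(\dd\by).
\]
We have $e^{S\tilde\varphi-S\varphi}=P(e^{\varphi-\tilde\varphi})$ with $\alpha=e^{\tilde\varphi}\mu_\star$, and likewise for $S'$. By Lemma \ref{lem:contraction}, the functions $f_k=(S'S)^k0$ satisfy $s(e^{f_{k+1}-f_k})\le(1-\theta)^{2k}$. Hence $\sum_k\osc(f_{k+1}-f_k)<\infty$. For a fixed $\bx_0\in\Omega$, the functions $f_k-f_k(\bx_0)$ therefore converge uniformly to a bounded function $\varphi_\star$.

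The map $S'S$ is $1$-Lipschitz in the uniform norm and commutes with adding constants. So $S'S\varphi_\star-\varphi_\star$ has zero oscillation, and equals a constant $\lambda$. Put $\psi_\star=S\varphi_\star$. The measure $\pi_\star=e^{\varphi_\star\oplus\psi_\star-c}\,\mu_\star\otimes\nu_\star$ has marginals $e^{-\lambda}\mu_\star$ and $\nu_\star$. Their masses agree, so $\lambda=0$ and \eqref{eq:schrodinger} holds. Finally, every coupling $\pi$ of $\mu_\star$ and $\nu_\star$ satisfies
\[
\int c\,\dd\pi+\KL(\pi\|\mu_\star\otimes\nu_\star)=\KL(\pi\|\pi_\star)+\mu_\star(\varphi_\star)+\nu_\star(\psi_\star),
\]
so $\pi_\star$ is the unique minimizer. \qed

\paragraph{The constant $L$ is finite}
Every point of $\overline\Omega$ has an open neighborhood $N$ such that any two points of $N\cap\Omega$ are joined in $\Omega$ by a polygonal path of at most three segments. At an interior point, take a ball. At a boundary point, in suitable orthonormal coordinates, take a cylinder $N=B\times(-r,r)$ over a ball $B$, in which $\Omega$ is the region above the graph of a function $B\to(-r/2,r/2)$. Two points of this region are joined by moving vertically to height $r/2$, then horizontally, then vertically.

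Finitely many such neighborhoods cover $\overline\Omega$. Choose a point of $\Omega$ in each. Since $\Omega$ is open and connected, these finitely many points are pairwise joined by polygonal paths in $\Omega$, of length at most some $\ell<\infty$. Every segment in $\Omega$ has length at most $2D$, so $L\le\ell+12D$. \qed

\end{document}
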